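\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}_n}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\cov}{\mathrm{cov}}

\title{Dominating the Permutation Null by Independent Sampling
with application to Computation-free Tests for Positive Spatial Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The significance of Moran's $I$ is judged either under independent sampling,
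where formulae are available, or under random permutation of the observed
values, where one usually simulates. We determine exactly when the first null
distribution dominates the second. Take centred real data and an iid sample
with mean zero and finite moments. Every family of unnormalized Moran and
Getis--Ord statistics with nonnegative weights is jointly smaller under
permutation, in the increasing convex order, if and only if the data are
majorized by the expected order statistics of the sample. The proof rearranges
an iid sample into a positively associated vector with any feasible mean.
As a consequence, for all nonnegative weights, sample sizes and thresholds,
the upper-tail permutation p-value of global Moran's $I$ is at most six times
the tail probability of the same quadratic form in independent normal
variables. Their standard deviation is an explicit function of the sorted data
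and is at least the sample standard deviation. A second bound is
asymptotically five times the z-test p-value for bounded data on graphs of
bounded degree when $z=o(n^{1/6})$. A third, for binary weights, uses only the
vertex degrees. Among such bounds, its exponent is optimal for regular graphs
and data with finitely many values.
\end{abstract}

\tableofcontents

\section{Introduction}

The vote shares studied by \citet{KY} are 34 left-skewed numbers attached to
the ridings of Alberta. Whether similar shares sit side by side more often than
chance would allow is a question about the $34!$ ways of dealing those numbers
onto the map. Had they been independent normal variables, a formula would settle
it. Can a probability computed for independent measurements certify a
permutation p-value, on any map and without letting $n$ grow? In this article,
we show that it can when the test is for positive autocorrelation.

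The two null hypotheses, normality and randomization, have long been used side
by side \citep{MORAN,CO}. The second is preferred for its weak assumptions, but
resolving a p-value $p$ by plain simulation takes on the order of $1/p$
permutations. \citet{KY} proposed replacing the simulation with an analytic
upper bound, and derived one for local statistics with binary weights from
Khintchine-type inequalities. Their global bound concerns a different
randomization, in which each row of the weight matrix receives its own
independent permutation. It therefore does not cover the usual global test,
where one permutation acts on the whole map. They also leave non-binary weights
open.

Later work on the global test is of two kinds. Limit theorems, such as those of
\citet{ARD} and the moderate deviation theorem of \citet{LSX}, have the correct
variance but need conditions on the graph and the threshold. Concentration
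inequalities \citep{SS,ZXDH} hold at every threshold but lose a constant factor
in the exponent, which is of order $10^5$ in Theorem~2.3 of \citet{ZXDH}.
Hoeffding-type bounds with nearly optimal constants are known for linear
statistics \citep{BARBER,LK}.

For sums, the classic way to avoid such losses is the theorem of
\citet{HOEFFDING} that sampling without replacement is dominated in convex order
by sampling with replacement. It has been extended to certain symmetric
functions \citep{KARLIN} and to supermodular functions \citep{CV}. However, a
convex function of Moran's statistic is in general not symmetric, supermodular
or convex in the data, because the statistic is an indefinite quadratic form.

Our approach is to hand out an iid sample to $n$ labels so that label $a$
receives the observed value $y_a$ on average, and so that the values received
are positively associated. By the theorem of \citet{RADO}, the first demand can
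be met exactly when $y$ is majorized by the expected order statistics; see
\citet{ERCAN} for a matrix version of this criterion. The usual construction
mixes several assignments at random, which can create negative correlations.
Theorem~\ref{thm:main} shows that the second demand can always be met as well.
When $y$ equals the vector of expected order statistics, our construction
reduces to sorting, which is the rank coupling of \citet{HAJEK61} and
\citet{BD}. To our knowledge, the general case is new.

The statistics are introduced in Section~\ref{sec:methods}, and the comparison
is stated in Section~\ref{sec:compare}. It is applied to local indicators of
spatial association (LISA) in Section~\ref{sec:lisa} and to global indicators
(GISA) in Section~\ref{sec:gisa}. Section~\ref{sec:examples} contains examples,
and the proofs are in the appendix.

\section{Methods for testing positive spatial association}
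\label{sec:methods}

\subsection{Local and global indicators}

Let $y_1,\ldots,y_n$ be real measurements on $n\ge2$ vertices. Throughout, they
are not all equal and are centred so that $\sum_i y_i=0$. We write
$\hat\sigma^2=n^{-1}\sum_i y_i^2$.

\begin{condition}[Nonnegative weights]
\label{cond:W}
The $n\times n$ weight matrix $W$ is nonzero, has nonnegative entries, and has
a zero diagonal.
\end{condition}

Adjacency, nearest neighbour, row-standardized and inverse distance weights all
qualify. For $x\in\R^n$, define the local and global gamma indices
$$
 \gamma_i(x)=x_i\sum_{j=1}^n w_{i,j}x_j,\qquad
 \gamma(x)=\sum_{i=1}^n\gamma_i(x)=x^\top Wx .
$$
Up to positive factors that are unchanged by permutation, $\gamma_i(y)$ and
$\gamma(y)$ are local and global Moran's $I$ \citep{ANSELIN}. The Getis--Ord
statistics are based on the linear forms $\sum_j w_{i,j}x_j$. Replacing $W$ by
$(W+W^\top)/2$ does not change $\gamma$, so we take $W$ to be symmetric in all
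global statements and set
$$
 \omega^2=\sum_{i,j}w_{i,j}^2,\qquad r=\max_i\sum_j w_{i,j}.
$$
The eigenvalues of $W$ then sum to zero, their squares sum to $\omega^2$, and
none exceeds $r$.

We call $T:\R^n\to\R$ \emph{directionally convex} if it is continuously
differentiable, its gradient grows at most polynomially, and each partial
derivative is nondecreasing in every coordinate. Linear forms have this
property, as do $\gamma_i$ and $\gamma$ under Condition~\ref{cond:W}.

\subsection{Permutation tests and reference laws}

Let $\pi$ be uniform on the symmetric group $\Sn$, and write
$x_\pi=(x_{\pi(1)},\ldots,x_{\pi(n)})$. The upper-tail permutation p-value is
$$
 p(t)=\Prob\big(\gamma(y_\pi)\ge t\big)
$$
evaluated at $t=\gamma(y)$, with $y$ held fixed. Any upper bound on it is a
valid p-value for exchangeable measurements.

A \emph{reference law} is a distribution $F$ on $\R$ with mean zero and finite
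moments of all orders. It may depend on $y$. We write $X$ for a vector of $n$
iid draws from $F$, $\g$ for a standard normal vector in $\R^n$, and $\bar\Phi$
for the standard normal upper tail. Let $S_k(x)$ be the sum of the $k$ largest
coordinates of $x$. We say that $F$ \emph{covers} $y$ if
\begin{equation}
\label{eqn:cover}
 S_k(y)\le \E S_k(X)\qquad\text{for }k=1,\ldots,n-1,
\end{equation}
that is, if $y$ is majorized by the expected order statistics of $X$. This
condition does not involve the map. Lastly, a random vector $Z$ is
\emph{associated} if $\cov(\phi(Z),\psi(Z))\ge0$ for all square integrable
$\phi$ and $\psi$ that are nondecreasing in each coordinate \citep{EPW}.

\section{Theory}

\subsection{A comparison theorem for the permutation null}
\label{sec:compare}

\begin{theorem}[Comparison with Independent Sampling]
\label{thm:main}
For a reference law $F$, the following are equivalent.
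\begin{enumerate}
\item[(a)] $F$ covers $y$.
\item[(b)] There is an associated random vector $Z$, independent of $\pi$, such
that $\E Z=y$ and $Z_\pi$ has the same law as $X$.
\item[(c)] For all directionally convex $T_1,\ldots,T_l$ and every convex
$f:\R^l\to\R$ that is nondecreasing in each coordinate,
$$
 \E f\big(T_1(y_\pi),\ldots,T_l(y_\pi)\big)\le
 \E f\big(T_1(X),\ldots,T_l(X)\big).
$$
\end{enumerate}
Statement (a) already follows from (c) for linear forms with 0--1 coefficients.
Furthermore, under (a), the inequality in (c) remains true if
$\sum_i h(X_i)$ is added to any of the $T_j(X)$, where $h$ is any function with
$\E h(X_1)=0$.
\end{theorem}

No constant appears in (c). The usefulness of the theorem thus depends on how
closely a covering law can follow the data. It is enough to widen the gaps
between the sorted values $y_{(1)}\ge\cdots\ge y_{(n)}$ by known factors.

\begin{proposition}[A covering law for any data]
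\label{prop:stretch}
Let $b_j=\binom nj(j/n)^j(1-j/n)^{n-j}$, let $U$ be uniform on $(0,1)$, and let
$F_y$ be the law of
$$
 \xi=\sum_{j=1}^{n-1}\frac{y_{(j)}-y_{(j+1)}}{1-b_j}
 \left(\boldsymbol 1[U\le j/n]-\frac jn\right).
$$
Then $F_y$ covers $y$, $|\xi|\le3\max_i|y_i|$, and the standard deviation
$\sigma$ of $\xi$ satisfies
$$
 \hat\sigma\le\sigma\le\hat\sigma+\frac{y_{(1)}-y_{(n)}}{\sqrt n}.
$$
\end{proposition}

In particular, $\sigma/\hat\sigma\to1$ whenever
$\max_i y_i^2/\sum_i y_i^2\to0$.

\begin{remark}[Other signs]
\label{rmk:signs}
The sign restriction on the weights cannot be dropped. As
$\E\gamma(y_\pi)<0=\E\gamma(X)$, the inequality in (c) fails for $T=-\gamma$ and
$f(x)=x$. A shifted version survives. Let $F$ cover $y$ and have variance
$\sigma^2$, let $A$ be symmetric, and let $A+cI$ be positive semidefinite. With
$X=Z_\pi$, Jensen's inequality for the form $A+cI$ gives
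$$
 y_\pi^\top Ay_\pi\le\E[X^\top AX\mid\pi]+cn(\sigma^2-\hat\sigma^2).
$$
This applies to Geary's $C$ and to the lower tail of Moran's $I$. Association is
what removes the shift, which is of order $cn\hat\sigma^2$ unless $\sigma$ is
close to $\hat\sigma$.
\end{remark}

\subsection{Extensions to testing LISA}
\label{sec:lisa}

The smallest standard deviation for which a centred normal law covers $y$ is
\begin{equation}
\label{eqn:s}
 s=\max_{1\le k<n}\frac{S_k(y)}{\E S_k(\g)}.
\end{equation}
It is computed from the sorted data and a table of normal scores. By
Theorem~\ref{thm:main}(c) with $T(x)=\sum_i x_i^2$, we have $s\ge\hat\sigma$.
Because the comparison is joint, it applies to all vertices at once.

\begin{corollary}[Simultaneous Local Moran's Statistics]
\label{cor:lisa}
Under Condition~\ref{cond:W}, let $M(x)=\max_i\gamma_i(x)/a_i$ for fixed
$a_i>0$. For $\alpha\in(0,1)$ and any $u\in\R$, let
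$c_\alpha=u+\alpha^{-1}\E(M(\g)-u)_+$. Then
$$
 \Prob\big(M(y_\pi)\ge s^2c_\alpha\big)\le\alpha .
$$
The same holds if the maximum also runs over finitely many weight matrices.
\end{corollary}

The number $c_\alpha$ does not depend on the data. Hence, one calibration of a
map controls the family-wise error under total randomization for every variable
later recorded on that map.

\subsection{Extensions to testing GISA}
\label{sec:gisa}

For the global statistic, the comparison of convex functions becomes a
comparison of tail probabilities.

\begin{theorem}[Randomization versus Normality]
\label{thm:normal}
Under Condition~\ref{cond:W}, with $s$ as in Equation~\ref{eqn:s}, for every
$t\in\R$,
\begin{equation}
\label{eqn:six}
 p(t)\le 6\,\Prob\big(s^2\g^\top W\g\ge t\big).
\end{equation}
Furthermore, for $t>0$,
\begin{equation}
\label{eqn:bern}
 p(t)\le\exp\left(-\frac{t^2}{4s^4\omega^2+4s^2rt}\right).
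\end{equation}
\end{theorem}

The probability in Equation~\ref{eqn:six} is a one dimensional integral
involving the eigenvalues of $W$ \citep{IMHOF}. Dense weights and highly
connected vertices are allowed, and the statistic need not be close to normal.
This is a counterpart for Moran's $I$ of the Gaussian tail bound for Rademacher
sums of \citet{PINELIS}.

For data that are far from normal, $s$ can be much larger than $\hat\sigma$. The
next bound works with $F_y$ instead, at the price of a correction that is small
on large sparse maps.

\begin{theorem}[A Valid z-test]
\label{thm:z}
Under Condition~\ref{cond:W}, let $F$ be a reference law that covers $y$, has
variance $\sigma^2$, and is supported in $[-R,R]$. Let
$\upsilon=\sqrt2\,\omega\sigma^2$ and $\epsilon=rR^2/\upsilon$. Then, for all
$z\ge0$,
$$
 p(z\upsilon)\le5\,\bar\Phi\Big(z\sqrt{[1-12(z+1)\epsilon]_+}\Big).
$$
\end{theorem}

With $F=F_y$, Proposition~\ref{prop:stretch} and $\omega^2\le nr^2$ give
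$1-\hat\sigma/\sigma\le2R/(\sigma\sqrt n)\le3\epsilon$. Thus, for
$\hat z=t/(\sqrt2\omega\hat\sigma^2)\ge0$, the bound on $p(t)$ is
$(5+o(1))\bar\Phi(\hat z)$ whenever $(1+\hat z)^3\epsilon\to0$. Suppose that $W$
is the adjacency matrix of a graph with degrees between 1 and a constant, and
that $\max_i|y_i|/\hat\sigma$ is bounded. This range is then
$\hat z=o(n^{1/6})$, the usual range of Cram\'er-type approximations.

Our last bound holds at all scales and is a product of one local factor per
vertex. It combines Theorem~\ref{thm:main} with the clique inequality of
\citet{SSSZ}. For iid $\xi_0,\ldots,\xi_m$ with law $F$, let
$$
 M_m(\theta,h)=\E\exp\Big(\theta\sum_{a\ne b}\xi_a\xi_b+\sum_a h(\xi_a)\Big)
 =\E\left[\Big(\int e^{\sqrt{2\theta}\,gx-\theta x^2+h(x)}\,dF(x)\Big)^{m+1}\right],
$$
where $g$ is a single standard normal variable.

\begin{theorem}[Local to Global Bound]
\label{thm:clique}
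Let $W$ be the adjacency matrix of a simple graph with degrees
$m_1,\ldots,m_n$, and let $F$ be a reference law of bounded support that covers
$y$. For all $t\in\R$, $\theta\ge0$, and bounded $h$ with $\int h\,dF=0$,
\begin{equation}
\label{eqn:clique}
 p(t)\le e^{-\theta t}\prod_{i=1}^nM_{m_i}(\theta,h)^{1/(m_i+1)}.
\end{equation}
Furthermore, fix $m\ge1$, a centred law $\mu$ of finite support, and
$0<\tau<m\int x^2d\mu$. Let $n\to\infty$ along multiples of $m+1$ for which the
data have empirical law $\mu$. Let $B_n$ be the infimum over $\theta$ and $h$ of
the bound in Equation~\ref{eqn:clique} with $F=F_y$, $t=n\tau$ and all $m_i=m$.
For the disjoint union of cliques of size $m+1$, the sequences
$n^{-1}\log p(n\tau)$ and $n^{-1}\log B_n$ have the same finite limit.
\end{theorem}

In this setting, no bound that knows only the degrees of the graph can have a
better exponent. On disjoint cliques, Moran's $I$ is an increasing function of
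the one-way ANOVA statistic, so ANOVA is the least favourable case.

\section{Examples}
\label{sec:examples}

\subsection{Normal scores and normal data}

If the measurements are replaced by their normal scores, then $s=1$.
Equation~\ref{eqn:six} then gives a distribution-free test on every map.

If $y$ is a centred standard normal sample, then $s/\hat\sigma\to1$ in
probability, so the scale in Theorem~\ref{thm:normal} is asymptotically the usual
one. Indeed, $S_k(y)$ is a $\sqrt k$-Lipschitz function of the sample with mean
$\E S_k(\g)$. For $k\le n/2$, splitting the sample into $k$ blocks shows that
this mean is at least $ck\sqrt{\log(n/k)}$ for an absolute $c>0$. By Gaussian
concentration, the $k$th ratio in Equation~\ref{eqn:s} exceeds $1+\eta$ with
probability at most $(k/n)^{c^2\eta^2k/2}$. The sum of these over $k\le n/2$
tends to zero. The other $k$ follow from $S_k(y)=S_{n-k}(-y)$, and
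$s\ge\hat\sigma\to1$.

\subsection{Two-party maps and outliers}

If one party wins $j$ ridings and another wins the remaining $n-j$, then $y$
takes two values and $F_y$ is the empirical law scaled by $1/(1-b_j)$. Here,
Equation~\ref{eqn:cover} is an equality at $k=j$. Hence, no smaller positive
multiple of the empirical law satisfies Theorem~\ref{thm:main}(c).

Outliers show that $s$ cannot be replaced by $\hat\sigma$ in
Equation~\ref{eqn:six}, whatever constant replaces 6. Let the graph be a perfect
matching and let $y=(1,1,-1,-1,0,\ldots,0)$. Then $p(2)\ge1/(n-1)$, whereas
$\Prob(\hat\sigma^2\g^\top W\g\ge2)=\Prob(\g^\top W\g\ge n/2)$ is exponentially
small in $n$.

\section{Discussion and Future Extensions}

Under Theorem~\ref{thm:main}, any bound on an increasing convex function of
Moran statistics of independent variables is also a bound for the permutation
test. What remains to be checked is a list of $n-1$ inequalities on the sorted
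data.

Our p-value bounds are one-sided and are for real measurements. Geary's $C$ and
negative autocorrelation are reached only through the shift in
Remark~\ref{rmk:signs}, and vector responses would need a substitute for
sorting. The scale $s$ is optimal for the joint comparison in
Theorem~\ref{thm:main}(c), but a smaller one may suffice for a single given $W$.
We do not claim that the constants 5 and 6 are optimal. Theorem~\ref{thm:z} is
informative only when $\epsilon$ is small, so Theorems~\ref{thm:normal}
and~\ref{thm:clique} are the ones suited to small maps. We have not studied
their power numerically.

\appendix

\section{Proofs}

\subsection{Comparison and LISA Proofs}

A \emph{sorting kernel} on $\R^n$ is a Borel function $q:\R^n\to[0,1]$ such
that, for all $z,z'\in\R^n$,
\begin{align}
 \sum_{\pi\in\Sn}q(z_\pi)&=1,\label{eqn:K1}\\
 q(z\vee z')\,q(z\wedge z')&\ge q(z)\,q(z'),\label{eqn:K2}
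\end{align}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The first
property says that $q$ is a random rule for ordering $n$ numbers. The second
will give association.

We build kernels out of conditional Poisson samples \citep{HAJEK64}. Given
$z\in\R^n$, $\beta\in[0,\infty)$ and $0\le k\le n$, let $A_k$ be a random
$k$-subset of $\{1,\ldots,n\}$ with
$$
 \Prob(A_k=A)\propto\exp\Big(\beta\sum_{a\in A}z_a\Big).
$$
For $\beta=\infty$ we take the limiting law, which is uniform on the subsets of
largest sum. Let $q_{k,\beta}(z)=\Prob(A_k=\{1,\ldots,k\})$. The following facts
are classical, the second going back to \citet{EFRON}.

\begin{lemma}
\label{lem:poisson}
For every $\beta\in[0,\infty]$, the function $q_{k,\beta}$ satisfies
Equation~\ref{eqn:K2}. Furthermore, for $j\le k$ and the same $z$ and $\beta$,
there is a coupling with $A_j\subseteq A_k$.
\end{lemma}

\begin{proof}
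Both claims pass to limits, so let $\beta<\infty$ and put $x_a=e^{\beta z_a}$.
Let $e_l$ denote the elementary symmetric polynomials, with $e_l=0$ when $l$ is
out of range. In positive variables, they satisfy Newton's inequality
$e_l^2\ge e_{l-1}e_{l+1}$.

For $a\ne b$, write $\tilde e_l$ for the polynomials in the variables other than
$x_a$ and $x_b$. Then
$$
 \frac{\partial^2\log q_{k,\beta}}{\partial z_a\partial z_b}
 =-\beta^2\cov\big(\boldsymbol1[a\in A_k],\boldsymbol1[b\in A_k]\big)
 =\beta^2x_ax_b\,\frac{\tilde e_{k-1}^2-\tilde e_k\tilde e_{k-2}}{e_k(x)^2}\ge0 .
$$
Hence $\log q_{k,\beta}$ is supermodular, which is Equation~\ref{eqn:K2}.

For the coupling, we use induction on $n$. The cases $n=1$ and $j=k$ are trivial,
so let $j<k$. The odds that $n\in A_l$ are
$x_ne_{l-1}(x_1,\ldots,x_{n-1})/e_l(x_1,\ldots,x_{n-1})$, which is nondecreasing
in $l$. We can therefore decide first whether each set contains $n$, in such a
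way that $n\in A_j$ implies $n\in A_k$. Given these decisions, the remainders are
conditional Poisson samples from $\{1,\ldots,n-1\}$. The first has size at most
$j$ and the second has size at least $k-1\ge j$, so the induction hypothesis
applies.
\end{proof}

The next lemma is the main step. It splits the labels at the partial sum that is
hardest to reach. The nesting in Lemma~\ref{lem:poisson} then guarantees that all
of the other partial sums remain within reach.

\begin{lemma}
\label{lem:kernel}
Let $V$ be an exchangeable integrable random vector in $\R^n$. Let
$y_1\ge\cdots\ge y_n$ be any real numbers such that $S_k(y)\le\E S_k(V)$ for
$k<n$ and $S_n(y)=\E S_n(V)$. Then there is a sorting kernel $q$ with
$n!\,\E[q(V)V]=y$.
\end{lemma}

\begin{proof}
We use induction on $n$. For $n=1$, take $q=1$. For $n\ge2$, draw $A_j$ given $V$
with $z=V$, and set
$$
 \mu_j(\beta)=\E\sum_{a\in A_j}V_a .
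$$
Given $V$, the mean of this sum is continuous in $\beta\in[0,\infty]$, and its
derivative is a variance. By dominated convergence, $\mu_j$ is continuous and
nondecreasing on $[0,\infty]$. Also,
$$
 \mu_j(0)=\frac jnS_n(y)\le S_j(y)\le\E S_j(V)=\mu_j(\infty).
$$
Thus, for each $1\le j<n$, there is a $\beta_j\in[0,\infty]$ with
$\mu_j(\beta_j)=S_j(y)$. Choose $k$ for which $\beta_k$ is largest, and fix
$\beta=\beta_k$. Then
\begin{equation}
\label{eqn:mu}
 \mu_j(\beta)\ge S_j(y)\ \text{ for all } j,\quad
 \text{with equality for } j=k \text{ and } j=n .
\end{equation}

Let $(V',V'')\in\R^k\times\R^{n-k}$ have density $\binom nkq_{k,\beta}$ with
respect to the law of $V$. Its law is invariant under permutations within $V'$
and within $V''$. As $V$ is exchangeable, the unordered values of $V'$ and $V''$
are jointly distributed as those of $(V_a)_{a\in A_k}$ and
$(V_a)_{a\notin A_k}$.

For $j\le k$, the coupling $A_j\subseteq A_k$ and Equation~\ref{eqn:mu} give
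$$
 \E S_j(V')\ge\mu_j(\beta)\ge y_1+\cdots+y_j,
$$
with equality throughout when $j=k$. For $j>k$, under the coupling
$A_k\subseteq A_j$, the set $A_j\setminus A_k$ consists of $j-k$ indices outside
of $A_k$. Hence,
$$
 \E S_{j-k}(V'')\ge\mu_j(\beta)-\mu_k(\beta)\ge y_{k+1}+\cdots+y_j,
$$
with equality throughout when $j=n$. The induction hypothesis therefore gives a
kernel $q'$ for $V'$ with target $(y_1,\ldots,y_k)$, and a kernel $q''$ for $V''$
with target $(y_{k+1},\ldots,y_n)$. Define
$$
 q(z)=q_{k,\beta}(z)\,q'(z_1,\ldots,z_k)\,q''(z_{k+1},\ldots,z_n).
$$
Each factor satisfies Equation~\ref{eqn:K2}, and so does the product. The sum of
$q(z_\pi)$ over those $\pi$ with $\pi(\{1,\ldots,k\})=A$ is $\Prob(A_k=A)$, so
Equation~\ref{eqn:K1} holds. Lastly, for $a\le k$,
$$
 n!\,\E[q(V)V_a]=\E\big[k!\,q'(V')V'_a\,(n-k)!\,q''(V'')\big]
 =k!\,\E[q'(V')V'_a]=y_a,
$$
where the second equality averages over the permutations of $V''$ and uses
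Equation~\ref{eqn:K1} for $q''$. The case $a>k$ is the same with the two blocks
exchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(a) implies (b).} After relabelling, we may assume that
$y_1\ge\cdots\ge y_n$. Apply Lemma~\ref{lem:kernel} with $V=X$, and let $Z$ have
density $n!\,q$ with respect to $F^{\otimes n}$. For bounded $\phi$,
exchangeability and Equation~\ref{eqn:K1} give
$$
 \sum_{\pi\in\Sn}\E[q(X)\phi(X_\pi)]
 =\sum_{\pi\in\Sn}\E[q(X_{\pi^{-1}})\phi(X)]=\E\phi(X).
$$
This shows that $n!\,q$ is a probability density and that $Z_\pi$ has the law of
$X$. By construction, $\E Z=y$. The FKG inequality \citep{FKG,KR} states that a
random vector is associated if it has a density satisfying
Equation~\ref{eqn:K2} with respect to a product measure on $\R^n$. Hence $Z$ is
associated.

\emph{(b) implies (c).} All moments of $Z$ are finite, as $\|Z\|$ has the law of
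$\|X\|$. If $T$ is directionally convex, then $\E Z=y$ gives
$$
 \E T(Z)-T(y)=\int_0^1\sum_{a=1}^n
 \cov\Big(Z_a,\ \partial_aT\big(y+v(Z-y)\big)\Big)\,dv\ge0,
$$
since both arguments of each covariance are nondecreasing in $Z$. Permuting the
coordinates preserves directional convexity. Thus, with $X=Z_\pi$,
$$
 \E[T_j(X)\mid\pi]\ge T_j(y_\pi)\qquad\text{for every } j .
$$
Monotonicity of $f$ and the conditional Jensen inequality now give (c). The sum
$\sum_ih(X_i)=\sum_ah(Z_a)$ is independent of $\pi$ and has mean zero. Adding it
does not change the conditional expectations, which proves the last claim of the
theorem.

\emph{(c) implies (a).} Take the linear forms $\sum_{i\in A}x_i$ over all
$k$-subsets $A$, and let $f$ be the maximum.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stretch}]
Let $d_j=y_{(j)}-y_{(j+1)}\ge0$. As $y$ is centred,
$y_{(a)}=\sum_jd_j(\boldsymbol1[a\le j]-j/n)$. Generate $X_i$ from independent
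uniforms $U_i$, and let $N_j$ be the number of $U_i\le j/n$. Since $\xi$ is
nonincreasing in $U$,
$$
 S_k(y)=\sum_jd_j\Big(\min(k,j)-\frac{kj}n\Big),\qquad
 \E S_k(X)=\sum_j\frac{d_j}{1-b_j}\Big(\E\min(k,N_j)-\frac{kj}n\Big).
$$
We compare these term by term. The function $k\mapsto\E\min(k,N_j)-kj/n$ is
concave and vanishes at $0$ and $n$. De Moivre's identity for the binomial law
\citep{DZ} gives $\E(N_j-j)_+=j(1-j/n)b_j$, so its value at $k=j$ is
$(1-b_j)j(1-j/n)$. The function $(1-b_j)(\min(k,j)-kj/n)$ has the same values at
$0$, $j$ and $n$, and is linear in between. It is therefore the smaller of the
two, and $F_y$ covers $y$.

Stirling's formula gives $b_j\le0.4\sqrt{n/(j(n-j))}\le0.4\sqrt2$, so
$1/(1-b_j)\le2.4$. The extreme values of $\xi$ thus lie between $2.4\,y_{(n)}$
and $2.4\,y_{(1)}$. The variable $\xi_0=\sum_jd_j(\boldsymbol1[U\le j/n]-j/n)$
has the empirical law of $y$. By the triangle inequality in $L^2$,
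$$
 \sigma-\hat\sigma\le\|\xi-\xi_0\|_2
 \le\sum_jd_j\,\frac{b_j}{1-b_j}\,\frac{\sqrt{j(n-j)}}n
 \le\frac{0.96}{\sqrt n}\sum_jd_j .
$$
Lastly, $\hat\sigma\le\sigma$ is Theorem~\ref{thm:main}(c) for
$T(x)=\sum_ix_i^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lisa}]
As $M(\g)$ is unbounded above, $c_\alpha>u$. The law of $s\g$ has iid coordinates
that cover $y$, and $M(s\g)=s^2M(\g)$. By Markov's inequality and
Theorem~\ref{thm:main}(c),
\[
 \Prob\big(M(y_\pi)\ge s^2c_\alpha\big)
 \le\frac{\E(s^{-2}M(y_\pi)-u)_+}{c_\alpha-u}
 \le\frac{\E(M(\g)-u)_+}{c_\alpha-u}=\alpha. \qedhere
\]
\end{proof}

\subsection{GISA Proofs}

Passing from convex functions to tail probabilities by log-concavity is the
method of \citet{PINELIS} and \citet{BENTKUS}. The tail of a Gaussian quadratic
form need not be log-concave, so we first smooth it.

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $Q=Q(\g)=s^2\g^\top W\g$ and $H(x)=\Prob(Q\ge x)$. As $W$ is nonzero with
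trace zero, it has eigenvalues of both signs. Hence $H$ is continuous and
$0<H<1$. After rescaling $W$ and $t$, we may assume that the largest eigenvalue
of $s^2W$ is $1/2$. For any $\ell>0$, Theorem~\ref{thm:main}(c) gives
\begin{equation}
\label{eqn:stop}
 p(t)\le\frac{\E(\gamma(y_\pi)-t+\ell)_+}{\ell}
 \le\frac{\E(Q-t+\ell)_+}\ell=\frac1\ell\int_{t-\ell}^\infty H(x)\,dx .
\end{equation}

Define $K(x)=\E\min(1,e^{Q-x})$. Up to a constant factor, $e^xK(x)$ equals
$$
 \int_{\R^n}\exp\Big(\min\big\{x-\tfrac12\|u\|^2,\ Q(u)-\tfrac12\|u\|^2\big\}\Big)\,du .
$$
Both terms in the minimum are concave in $(x,u)$, the second because of our
scaling. Marginals of log-concave functions are log-concave \citep{PREKOPA}, so
$K$ is log-concave. Differentiating $e^xK(x)=\E\min(e^x,e^Q)$ gives $K'=H-K$.
Hence $-K'/K=1-H/K$ is nondecreasing. Its value $\eta$ at $t$ lies in $(0,1)$,
because $0<H<K$.

We have $H(t)=(1-\eta)K(t)$, and $K(x)\le K(t)e^{-\eta(x-t)}$ for all $x$. Also,
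$H\le(1-\eta)K$ to the right of $t$ and $H\le K$ everywhere. Therefore, for
$v\ge0$,
\begin{equation}
\label{eqn:sides}
 H(t+v)\le H(t)e^{-\eta v},\qquad H(t-v)\le H(t)\frac{e^{\eta v}}{1-\eta}.
\end{equation}
If $\eta\le2/3$, we take $\ell=2/(3\eta)$ in Equation~\ref{eqn:stop} and get
$$
 p(t)\le\tfrac32\big[1+3(e^{2/3}-1)\big]H(t)<6H(t).
$$

For $\eta>2/3$, we need another bound to the left of $t$. Write $Q=g^2/2+Q'$ with
$g$ standard normal and independent of $Q'$. The function
$D(a)=\Prob(g^2/2\ge a)$ equals 1 for $a\le0$. It is log-convex on $[0,\infty)$,
because the density of $g^2/2$ is log-convex. Hence $D(a+v)\ge D(a)D(v)$ for all
real $a$ and all $v\ge0$. Taking $a=t-v-Q'$ and averaging gives
$H(t-v)\le H(t)/D(v)$. Now $D(1/4)>0.47$ and $D(1/2)>0.31$. With $\ell=1/2$ and
the first bound in Equation~\ref{eqn:sides},
$$
 p(t)\le2\left[\frac32+\frac14\Big(\frac1{0.47}+\frac1{0.31}\Big)\right]H(t)<6H(t).
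$$
This proves Equation~\ref{eqn:six}.

For Equation~\ref{eqn:bern}, we use
$\log\E e^{a(g^2-1)}\le a^2/(1-2a_+)$ for $a<1/2$, as in \citet{LM}. With
Theorem~\ref{thm:main}(c), this gives
$$
 \log\E e^{\theta\gamma(y_\pi)}\le\log\E e^{\theta Q}
 \le\frac{\theta^2s^4\omega^2}{1-2\theta s^2r}
 \qquad\text{for }0\le\theta<\frac1{2s^2r}.
$$
Markov's inequality with $\theta=t/(2s^4\omega^2+2s^2rt)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:z}]
Put $t=z\upsilon$, $\beta=3(z+1)/\upsilon$ and
$\delta=\beta rR^2=3(z+1)\epsilon$. The claim is trivial unless $\delta<1/4$.
Set $\kappa^2=\sigma^2/(1-\delta)$ and $\rho^2=\upsilon^2/(1-4\delta)$, and note
that $\kappa\le\sqrt2R$. Let $\mathcal E$ denote a standard exponential variable
independent of everything else. For a $u$ to be chosen later, define
$$
 f(x)=\E(x-u+\mathcal E/\beta)_+^3 .
$$
This function is increasing and convex. Its second derivative is
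$6e^{\beta(x-u)}/\beta$ for $x\le u$ and $6(x-u+1/\beta)$ for $x\ge u$. Hence
$f''$ is convex and
\begin{equation}
\label{eqn:growth}
 f''(x+a)\le e^{\beta a_+}f''(x)\qquad\text{for all }x,a\in\R .
\end{equation}
Let $\boldsymbol\varepsilon$ be a vector of independent random signs and let $N$
be standard normal. We will show that
\begin{equation}
\label{eqn:chain}
 \E f(\gamma(y_\pi))\le\E f(\gamma(X))\le\E f(\gamma(\kappa\boldsymbol\varepsilon))
 \le\E f(\gamma(\kappa\g))\le\E f(\rho N).
\end{equation}
The first inequality is Theorem~\ref{thm:main}(c).

For the second, we replace one coordinate at a time. Given the others,
$\gamma=a+Lx_i$ with $|L|\le2\sqrt2\,rR$, so that $\beta|L|R\le3\delta$. Taylor's
formula and Equation~\ref{eqn:growth} give
$$
 \E f(a+LX_i)-f(a)\le L^2\sigma^2f''(a)\int_0^1(1-v)e^{3\delta v}dv
 \le\tfrac12L^2\kappa^2f''(a),
$$
as the integral equals $\sum_{j\ge0}(3\delta)^j/(j+2)!\le1/(2-2\delta)$. By
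Taylor's formula and the convexity of $f''$, the right side is at most
$\E f(a+L\kappa\varepsilon_i)-f(a)$.

The third inequality uses the argument of \citet{EATON} on each coordinate. The
function $\psi(x)=f(a+L\kappa x)$ has a convex second derivative. The derivative
of $x\mapsto\psi(\sqrt x)+\psi(-\sqrt x)$ is the average of $\psi''$ over
$[-\sqrt x,\sqrt x]$, which is nondecreasing in $x$. That map is therefore convex,
and Jensen's inequality at $x=g_i^2$ gives
$\E\psi(\varepsilon_i)\le\E\psi(g_i)$.

For the fourth, diagonalize $W$ to write
$Q=\gamma(\kappa\g)=\sum_ia_iY_i$, where the $Y_i+1$ are independent $\chi_1^2$
variables, $a_i\le\kappa^2r$, and $\sum_ia_i^2=\kappa^4\omega^2$. The size-biased
form of $\chi^2_1$ is $\chi^2_3$, which is the law of $\chi_1^2+2\mathcal E$. So
for smooth $\phi$ with $\phi'$ of polynomial growth,
$$
 \E[Y_i\phi(Y_i)]=\E[\phi(Y_i+2\mathcal E)-\phi(Y_i)]=2\E\phi'(Y_i+2\mathcal E).
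$$
Let $V_v=\sqrt vQ+\sqrt{1-v}\,\rho N$ with $N$ independent of $Q$. For $0<v<1$,
this identity, Gaussian integration by parts and Equation~\ref{eqn:growth} give
$$
 2\frac d{dv}\E f(V_v)
 =\sum_i2a_i^2\,\E f''(V_v+2\sqrt v\,a_i\mathcal E)-\rho^2\E f''(V_v)
 \le\left(\frac{2\kappa^4\omega^2}{1-2\beta\kappa^2r}-\rho^2\right)\E f''(V_v).
$$
As $\beta\kappa^2r\le\delta/(1-\delta)$, the fraction is at most
$\upsilon^2/[(1-\delta)(1-3\delta)]\le\rho^2$. Thus $\E f(V_1)\le\E f(V_0)$,
which completes Equation~\ref{eqn:chain}.

Now let $x=t/\rho=z\sqrt{1-4\delta}$, and let $\theta$ be the hazard rate of
$\rho N$ at $t$. The standard normal hazard rate at $x\ge0$ is at most $x+1$, so
$\theta\le(z+1)/\upsilon=\beta/3$. By log-concavity,
$\Prob(\rho N\ge v)\le\bar\Phi(x)e^{-\theta(v-t)}$ for all $v$. Hence,
$$
 \E f(\rho N)=\int_\R f'(v)\Prob(\rho N\ge v)\,dv
 \le\bar\Phi(x)\,\frac{6e^{\theta(t-u)}}{\theta^3(1-\theta/\beta)} .
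$$
Choose $u$ so that $t-u+1/\beta=3/\theta$. Then $f(t)\ge27/\theta^3$ by Jensen's
inequality, and
\[
 p(t)\le\frac{\E f(\rho N)}{f(t)}
 \le\frac{2e^3}9\,\frac{e^{-\theta/\beta}}{1-\theta/\beta}\,\bar\Phi(x)
 \le\frac{e^{8/3}}3\,\bar\Phi(x)<5\bar\Phi(x). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}]
For a graph $\mathcal G$ and a symmetric nonnegative kernel $\Lambda$ on a
measure space, let $\hom(\mathcal G,\Lambda)$ be the integral, over one variable
per vertex, of the product of $\Lambda(x_i,x_j)$ over the edges. Theorem~1.14 of
\citet{SSSZ} states that, if $\Lambda$ is positive semidefinite, then
$$
 \hom(\mathcal G,\Lambda)\le\prod_{i=1}^n\hom(K_{m_i+1},\Lambda)^{1/(m_i+1)},
$$
where $K_l$ is the complete graph on $l$ vertices. We use the positive
semidefinite kernel $\Lambda(x,x')=e^{2\theta xx'}$ and the measure $e^h\,dF$.
By the last claim of Theorem~\ref{thm:main}, applied to $T=\theta\gamma$,
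$$
 \E e^{\theta\gamma(y_\pi)}\le\E e^{\theta\gamma(X)+\sum_ih(X_i)}
 =\hom(\mathcal G,\Lambda)\le\prod_iM_{m_i}(\theta,h)^{1/(m_i+1)} .
$$
Markov's inequality gives Equation~\ref{eqn:clique}.

For the second part, let $M^\mu_m$ be $M_m$ computed with $F=\mu$, and set
$$
 J=\sup\Big\{\theta\tau-\frac{\log M_m^\mu(\theta,h)}{m+1}\ :\
 \theta\ge0,\ \int h\,d\mu=0\Big\}.
$$
The nonzero gaps of $y$ occur at fixed values of $j/n$ in $(0,1)$, where
$b_j\to0$. Thus the atoms of $F_y$ have the same masses as those of $\mu$ and
converge to them. Carrying each $h$ over to the corresponding atoms gives
$\limsup n^{-1}\log B_n\le-J$. As $p(n\tau)\le B_n$, it remains to show that $J$
is finite and that $\liminf n^{-1}\log p(n\tau)\ge-J$.

Let $\Omega$ be the support of $\mu$, and let $\Gamma(x)=\sum_{a\ne b}x_ax_b$ on
$\Omega^{m+1}$. Call a law $\nu$ on $\Omega^{m+1}$ feasible if the average of its
marginals is $\mu$ and $\int\Gamma\,d\nu\ge(m+1)\tau$. Write $\mathcal H$ for
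entropy and $\mathcal D(\nu)$ for the relative entropy of $\nu$ with respect to
$\mu^{\otimes(m+1)}$. For feasible $\nu$, we have
$\mathcal D(\nu)=(m+1)\mathcal H(\mu)-\mathcal H(\nu)$.

Suppose that $\nu$ is feasible with $\int\Gamma\,d\nu>(m+1)\tau$, and let
$n'=n/(m+1)$. For each $x\in\Omega^{m+1}$, fill $\lfloor n'\nu(x)\rfloor$ cliques
with the pattern $x$, and then fill the remaining $O(1)$ cliques with the unused
values. This can be done in at least $\exp(n'\mathcal H(\nu)-O(\log n))$ ways,
and for large $n$ each has $\gamma\ge n\tau$. The vector $y_\pi$ is uniform on a
set of at most $\exp(n\mathcal H(\mu))$ arrangements. Hence,
$$
 \liminf n^{-1}\log p(n\tau)\ge-\mathcal D(\nu)/(m+1).
$$
The law of $(\xi,\ldots,\xi)$ with $\xi\sim\mu$ is feasible with strict
inequality, by the assumption on $\tau$. Mixing with it extends the last display
to every feasible $\nu$.

Lastly, consider
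$$
 \mathcal D(\nu)-\theta\Big(\int\Gamma\,d\nu-(m+1)\tau\Big)-\int\sum_ah(x_a)\,d\nu .
$$
This is convex and continuous in $\nu$ on a compact simplex, and affine in
$(\theta,h)$. Its supremum over $(\theta,h)$ is $\mathcal D(\nu)$ for feasible
$\nu$ and infinite otherwise. Its minimum over $\nu$ is
$(m+1)\theta\tau-\log M^\mu_m(\theta,h)$ by the Gibbs variational principle. By
the minimax theorem, the minimum of $\mathcal D(\nu)$ over feasible $\nu$ equals
$(m+1)J$. This minimum is finite, which completes the proof.
\end{proof}

\end{document}
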